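# The exact domain of analyticity of the weighted center, and the complexity of sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complex weights to which the weighted center of every strictly feasible $P_*(\kappa)$ linear complementarity problem can be continued. Linear and convex quadratic programs have $\kappa=0$. In terms of the square roots $v$ of the weights, the domain is the convex cone
$$\operatorname{Re}v_j>\Big((1+4\kappa)\sum_{l\ne j}(\operatorname{Im}v_l)^2\Big)^{1/2},\qquad j=1,\dots,n,$$
and each boundary point is a singularity of some problem in the class. This yields bounds, with the best possible geometric rate, on the derivatives of every order of a weighted central path at positive values of its parameter.

As a consequence, a power series method reduces the complementarity gap by a factor $\varepsilon$ in $O(\sqrt{(1+\kappa)n}\,\log(1/\varepsilon))$ iterations. It must start at a strictly feasible point whose complementarity products are at least a fixed fraction of their mean. Each iteration uses one matrix factorization and logarithmically many solves. Earlier iteration bounds have $(1+\kappa)\sqrt n$ or $n^{5/4}\sqrt{1+\kappa}$ in place of $\sqrt{(1+\kappa)n}$.

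*Keywords:* Weighted central path; Analytic continuation; Sufficient matrices; Interior point algorithms

## 1. Introduction

Let $n\ge2$, let $\mathcal L$ be an $n$-dimensional linear subspace of $\mathbb R^n\times\mathbb R^n$, and let $\mathcal A$ be a translate of $\mathcal L$. We study the linear complementarity problem

$$\text{(LCP)}\qquad (x,s)\in\mathcal A,\quad x\ge0,\quad s\ge0,\quad xs=0 .$$

Products, quotients, square roots and inequalities of vectors are componentwise. The norm is Euclidean unless marked otherwise, $y_{-j}$ is the vector $y$ without its $j$th component, and $t^\pm=\max\{\pm t,0\}$.

Two assumptions hold throughout. The first is strict feasibility: $\mathcal A$ contains a point $(x^0,s^0)>0$. The second is the $P_*(\kappa)$ property of Kojima et al. [7]: for some $\kappa\ge0$,

$$\sum_{j=1}^n(u_jw_j)^-\le K\sum_{j=1}^n(u_jw_j)^+\quad\text{for all }(u,w)\in\mathcal L,\qquad K=1+4\kappa. \tag{1}$$

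If $\mathcal A$ is given by $s=Mx+q$, such a $\kappa$ exists exactly when $M$ is a sufficient matrix [16]. A standard form linear program and its dual have $\mathcal L=\operatorname{null}(A)\times\operatorname{row}(A)$ and $\kappa=0$. Convex quadratic programs and monotone problems also have $\kappa=0$.

For $\omega\in\mathbb R^n_{++}$, the *omega center* is the solution of
$$(x,s)\in\mathcal A,\qquad (x,s)>0,\qquad xs=\omega .$$
Its existence and uniqueness are known [7,14], and they also follow from Section 2. The *omega central path* consists of the centers $(x(\mu,\omega),s(\mu,\omega))$ with weights $\mu\omega$, $\mu>0$. Its $k$th derivative is denoted by $D^k_\mu$.

Holder and Caron [5] asked how the weights affect the derivatives of this path. Using Stewart's bound on scaled projections [13], they showed that the first limiting and marginal derivatives of a fixed linear program are bounded over all normalized weights. Higher-order behavior at $\mu=0$ is studied in [3,14] and, for semidefinite programs, in [1,9]. Our concern is the effect of the weights on derivatives of every order at $\mu>0$. These are the derivatives that an algorithm computes, and their growth is determined by the complex singularities of the path.

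Such derivatives are usually estimated through the recursion that defines them [10,11,15]. For nearly equal weights, this gives a radius of convergence of order $\mu/((1+\kappa)\sqrt n)$. That order matches the bound of $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ iterations, which goes back to [7]. Recently, Ma et al. [8] bounded the scaled inverse of the Newton matrix by $O(\sqrt{1+\kappa})$ and obtained $O(n^{5/4}\sqrt{1+\kappa}\log(1/\varepsilon))$ Newton steps. Their bound has a better dependence on $\kappa$ but a worse dependence on $n$.

We count complex solutions instead of estimating the recursion. The starting point is the fact that, for positive weights, all complex solutions of the centering equations are real and are distinguished by their signs. For hyperplane arrangements this is a theorem of Varchenko [17], and it is used in the study of the central curve in [2]. We show that a sign pattern persists for complex weights, which prevents the center from colliding with another solution. The coordinates $v=\sqrt\omega$ come from target-following methods [6].

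In Section 2, the largest domain on which all omega centers of the class (1) are holomorphic is identified. In Section 3, this gives the exact sector of analyticity of the omega central path and bounds on all of its derivatives. In Section 4, these bounds are used to prove the iteration bound stated in the abstract.

## 2. The domain of analyticity of the omega center

Let $\mathcal A_{\mathbb C}=\mathcal A+i\mathcal L$. We write solutions of $xs=v^2$ in the form
$$x=vd,\qquad s=v/d,$$
so that $d=\sqrt{x/s}$ at a real center. For $y\in\mathbb R^n$, define
$$h_j(y)=\sup\Big\{\sqrt{(u_jw_j)^-}:\ (u,w)\in\mathcal L,\ uw\le y^2\Big\}.$$
This function depends only on $\mathcal L$. It is nonnegative, positively homogeneous, and nondecreasing in each $|y_l|$. The first lemma collects the elementary consequences of (1).

**Lemma 1.**

(a) *If $(u,w)\in\mathcal L$ and $uw\le0$, then $uw=0$.*

(b) *$h_j(y)\le\sqrt K\,\|y_{-j}\|$.*

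(c) *For $(x,s)>0$, the map $(u,w)\mapsto su+xw$ is a bijection from $\mathcal L$ to $\mathbb R^n$. Each $\omega>0$ has at most one omega center.*

**Proof.** Part (a) is immediate from (1). If $uw\le y^2$ and $u_jw_j<0$, then (1) gives $-u_jw_j\le K\sum_{l\ne j}y_l^2$, which proves (b).

If $su+xw=0$, then $uw=-(s/x)u^2\le0$. By (a), $u=0$, and hence $w=0$. Since $\dim\mathcal L=n$, the map is a bijection. Two centers with the same weights satisfy
$$(x-x')(s-s')=-\frac{\omega(x-x')^2}{xx'},$$
so they coincide by (a). $\square$

The next lemma provides the sign pattern of a complex solution.

**Lemma 2.** *Let $v,d\in\mathbb C^n$ have no zero component, and suppose that $(vd,v/d)\in\mathcal A_{\mathbb C}$.*

(a) *If $\operatorname{Re}v_j>h_j(\operatorname{Im}v)$, then $\operatorname{Re}d_j\ne0$.*

(b) *If $v$ is real, then $d$ is real.*

**Proof.** The pair $(u,w)=(\operatorname{Im}(vd),\operatorname{Im}(v/d))$ belongs to $\mathcal L$. With $a_l=\arg v_l$ and $b_l=\arg d_l$,
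$$u_lw_l=|v_l|^2\sin(a_l+b_l)\sin(a_l-b_l)=(\operatorname{Im}v_l)^2-|v_l|^2\sin^2b_l. \tag{2}$$
In particular, $uw\le(\operatorname{Im}v)^2$.

If $\operatorname{Re}d_j=0$, then (2) gives $u_jw_j=-(\operatorname{Re}v_j)^2$. Hence $h_j(\operatorname{Im}v)\ge|\operatorname{Re}v_j|$, which proves (a). If $v$ is real, then $uw\le0$. Lemma 1(a) and (2) then show that $\sin b_l=0$ for every $l$. $\square$

To count solutions we use the following standard result. A map is *proper* if inverse images of compact sets are compact. A value is *regular* if the Jacobian is nonsingular at all of its preimages, and *critical* otherwise.

**Lemma 3** (Rudin [12, Section 15.1]). *Let $\Omega$ and $W$ be nonempty connected open subsets of $\mathbb C^n$, and let $F:\Omega\to W$ be holomorphic and proper. Then $F$ is onto. Moreover, there is an integer $m$ such that every regular value has exactly $m$ preimages and every critical value has fewer than $m$.*

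Lemma 4 is the main step. The only Jacobian examined in its proof is the one at the real point $(x^0,s^0)$.

**Lemma 4.** *Let $\mathcal U\subseteq\mathbb C^n$ be a connected open set containing $\mathbb R^n_{++}$, and suppose that*
$$\operatorname{Re}v_j>h_j(\operatorname{Im}v)\qquad\text{for all }v\in\mathcal U\text{ and all }j. \tag{3}$$
*Then there is a holomorphic map $d:\mathcal U\to\mathbb C^n$ with*
$$\operatorname{Re}d(v)>0\qquad\text{and}\qquad (v\,d(v),\,v/d(v))\in\mathcal A_{\mathbb C}.$$
*For $v\in\mathbb R^n_{++}$, this pair is the center with weights $v^2$.*

**Proof.** We first perturb the problem so that no solution can escape to infinity. For $0<\delta<1$, define the invertible map $T_\delta(u,w)=(u+\delta w,\,w+\delta u)$, and set
$$\mathcal L^\delta=T_\delta\mathcal L,\qquad \mathcal A^\delta=(x^0,s^0)+\mathcal L^\delta.$$
If $(u,w)\in\mathcal L$ and $(u',w')=T_\delta(u,w)$, then
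$$u'w'=(1+\delta^2)uw+\delta(u^2+w^2)\ \ge\ (1+\delta^2)uw. \tag{4}$$
The right-hand side is the product vector of $\sqrt{1+\delta^2}\,(u,w)\in\mathcal L$. It follows that $\mathcal L^\delta$ satisfies (1), and that its functions $h_j$ are no larger than those of $\mathcal L$. So Lemmas 1 and 2 and condition (3) apply to $\mathcal A^\delta$.

Suppose that $u'w'=0$. Then (4) gives $uw\le0$, Lemma 1(a) gives $uw=0$, and (4) gives $u=w=0$. The equation $u'w'=0$ has no nonzero solution in $\mathcal L^\delta+i\mathcal L^\delta$ either. Indeed, one of $u'_j,w'_j$ vanishes for each $j$, so the real and imaginary parts of a solution are also solutions. By compactness of the unit sphere, there is a $c>0$ such that
$$\|u'w'\|\ge c\,\|(u',w')\|^2\qquad\text{on }\mathcal L^\delta+i\mathcal L^\delta .$$
Therefore the quadratic map
$$F:\mathcal A^\delta_{\mathbb C}\to\mathbb C^n,\qquad F(x,s)=xs,$$
is proper. We identify its domain with $\mathbb C^n$.

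By (3), $\operatorname{Re}v>0$ on $\mathcal U$. Hence squaring maps $\mathcal U$ biholomorphically onto a connected open set $W$, and its inverse is the principal square root. On $F^{-1}(W)$, define the holomorphic functions $v=\sqrt{xs}$ and $d=x/v$. By Lemma 2(a), no component of $\operatorname{Re}d$ vanishes on $F^{-1}(W)$. Thus
$$\Omega=\{(x,s)\in F^{-1}(W):\ \operatorname{Re}d>0\}$$
is a union of connected components of $F^{-1}(W)$. Each of these components is closed in $F^{-1}(W)$, so $F$ maps it properly into $W$. By Lemma 3, each contains a preimage of $x^0s^0$.

By Lemma 2(b), a preimage of $x^0s^0$ in $\Omega$ is real, and it is then positive. By Lemma 1(c), it equals $(x^0,s^0)$, and the Jacobian of $F$ is nonsingular there. So $\Omega$ is connected, and $F:\Omega\to W$ has $m=1$ in Lemma 3. This map therefore has no critical values and is biholomorphic. Evaluating $d$ at the point of $\Omega$ above $v^2$ gives a holomorphic map $d^\delta$ on $\mathcal U$ with
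$$\operatorname{Re}d^\delta>0,\qquad T_\delta^{-1}\big(vd^\delta-x^0,\ v/d^\delta-s^0\big)\in\mathcal L+i\mathcal L. \tag{5}$$
Its value at $v^0=\sqrt{x^0s^0}$ is $\sqrt{x^0/s^0}$ for every $\delta$.

We now remove the perturbation. The functions $(d_j^\delta-1)/(d_j^\delta+1)$ have modulus less than one. By Montel's theorem, they converge locally uniformly along some sequence $\delta\to0$. The limits have modulus less than one at $v^0$, and hence on all of $\mathcal U$ by the maximum principle. So $d^\delta$ converges along this sequence to a holomorphic map $d$ with $\operatorname{Re}d>0$.

Taking the limit in (5) gives $(vd,v/d)\in\mathcal A_{\mathbb C}$. For $v\in\mathbb R^n_{++}$, Lemma 2(b) shows that $d(v)$ is real, and hence positive. $\square$

Define the open convex cone
$$\mathcal U_\kappa=\big\{v\in\mathbb C^n:\ \operatorname{Re}v_j>\sqrt{1+4\kappa}\ \|\operatorname{Im}v_{-j}\|,\ \ j=1,\dots,n\big\}.$$
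We can now show that $\mathcal U_\kappa$ is exactly the domain common to all problems in the class.

**Theorem 1.** *Let $n\ge2$ and $\kappa\ge0$.*

(a) *For every strictly feasible $P_*(\kappa)$ problem, the center with weights $v^2$ extends holomorphically from $\mathbb R^n_{++}$ to $\mathcal U_\kappa$. The extension has the form $(vd,v/d)$ with $\operatorname{Re}d>0$.*

(b) *For every boundary point $v^*$ of $\mathcal U_\kappa$, there is a strictly feasible $P_*(\kappa)$ problem for which this extension cannot be continued holomorphically to any neighborhood of $v^*$.*

**Proof.** Part (a) follows from Lemmas 1(b) and 4.

For (b), permute the indices so that $\operatorname{Re}v_n^*=\sqrt K\|\operatorname{Im}v^*_{-n}\|$. Given a unit vector $\alpha\in\mathbb R^{n-1}$ and a real number $\gamma$, put $g(x)=\sqrt K\,\alpha^Tx_{-n}-\gamma$, and define $\mathcal A$ by
$$s_j=x_j\quad(j<n),\qquad s_n=x_n+2g(x). \tag{6}$$
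Taking $x_{-n}>0$ and $x_n$ large gives a strictly feasible point. For $(u,w)\in\mathcal L$, we have $u_jw_j=u_j^2$ for $j<n$, and
$$u_nw_n=u_n^2+2\sqrt K(\alpha^Tu_{-n})u_n\ \ge\ -K\|u_{-n}\|^2 .$$
So (1) holds. The center with weights $v^2$ satisfies $x_{-n}=v_{-n}$ and
$$(x_n+g(v))^2=(g(v)-iv_n)(g(v)+iv_n). \tag{7}$$
By the identity theorem, (7) holds on $\mathcal U_\kappa$.

Choose $\alpha$ with $\alpha^T\operatorname{Im}v^*_{-n}=\|\operatorname{Im}v^*_{-n}\|$, and let
$$\gamma=\sqrt K\,\alpha^T\operatorname{Re}v^*_{-n}+\operatorname{Im}v_n^*.$$
Then $g(v^*)=iv_n^*$. If $x_n$ could be continued to a ball about $v^*$, then (7) would hold on that ball. The ball contains a point of the hyperplane $g(v)=iv_n$ with $v_n\neq0$. At such a point, the right-hand side of (7) has a simple zero as a function of $v_n$. This is impossible for the square of a holomorphic function. $\square$

## 3. The derivatives of the omega central path

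This section restricts the center to a ray of weights. Let $\omega_{\min}$ be the smallest component of $\omega$, and define
$$\tau(\omega)=\max\Big\{1,\ \max_j\frac{h_j(\sqrt\omega)}{\sqrt{\omega_j}}\Big\},\qquad 
\tau_\kappa(\omega)=\sqrt{(1+4\kappa)\Big(\frac{\sum_j\omega_j}{\omega_{\min}}-1\Big)} .$$
The first quantity depends on $\mathcal L$, and the second only on the class. Neither changes when $\omega$ is normalized.

**Lemma 5.** *We have $\tau(\omega)\le\tau_\kappa(\omega)$. If $c\omega/2\le\omega'\le2c\omega$ for some $c>0$, then $\tau(\omega')\le2\tau(\omega)$.*

**Proof.** The first claim follows from Lemma 1(b) and $n\ge2$. The second follows from $h_j(\sqrt{\omega'})\le\sqrt{2c}\,h_j(\sqrt\omega)$ and $\omega_j'\ge c\omega_j/2$. $\square$

**Theorem 2.** *Consider a strictly feasible $P_*(\kappa)$ problem and weights $\omega>0$. Let $\tau\ge\tau(\omega)$, for instance $\tau=\tau_\kappa(\omega)$, and set*
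$$\theta=2\arctan\frac1\tau,\qquad r=\sin\theta=\frac{2\tau}{1+\tau^2}\ge\frac1\tau .$$

(a) *The omega central path extends holomorphically to the sector $|\arg\mu|<\theta$.*

(b) *For all $\mu>0$, $k\ge1$ and $j$,*
$$\frac{|D_\mu^kx_j(\mu,\omega)|}{k!}\le\frac{4\,x_j(\mu,\omega)}{(r\mu)^k}. \tag{8}$$
*Also, $x_j((1-\eta)\mu,\omega)\ge x_j(\mu,\omega)/5$ for $0\le\eta\le r/2$. Both bounds hold for $s_j$ as well.*

(c) *Fix any $n\ge2$, $\kappa\ge0$ and $\omega>0$, and let $\tau=\tau_\kappa(\omega)$. Over the class of strictly feasible $P_*(\kappa)$ problems, neither $\theta$ in* (a) *nor $r$ in* (8) *can be increased, even if the constant $4$ is allowed to depend on the problem. For $\kappa=0$, this remains true over linear programs.*

**Proof.** The set
$$\mathcal U=\Big\{v:\ \frac{\operatorname{Re}v_j}{\sqrt{\omega_j}}>\tau\,\frac{|\operatorname{Im}v_l|}{\sqrt{\omega_l}}\ \text{ for all } j,l\Big\}$$
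is open and convex, and it contains $\mathbb R^n_{++}$. For $v\in\mathcal U$, the monotonicity and homogeneity of $h_j$ give
$$h_j(\operatorname{Im}v)\le h_j(\sqrt\omega)\max_l\frac{|\operatorname{Im}v_l|}{\sqrt{\omega_l}}<\operatorname{Re}v_j .$$
So Lemma 4 applies. Since $\sqrt\mu\sqrt\omega\in\mathcal U$ exactly when $|\arg\mu|<\theta$, part (a) follows.

Fix $\mu>0$. Because $\theta\le\pi/2$, the points $\mu(1+rz)$ with $|z|<1$ lie in the sector. By Lemma 4,
$$\frac{x_j(\mu(1+rz),\omega)}{x_j(\mu,\omega)}=\sqrt{1+rz}\ f(z), \tag{9}$$
where $f$ is holomorphic on the unit disc, $\operatorname{Re}f>0$, and $f(0)=1$. By Carathéodory's inequality, the Taylor coefficients of $f$ have modulus at most $2$. The moduli of the Taylor coefficients of $\sqrt{1+rz}$ sum to at most $2$. So every coefficient of (9) has modulus at most $4$, which is (8).

For $-1/2\le z\le0$, the value $f(z)$ is real, and Harnack's inequality gives $f(z)\ge1/3$. Hence (9) is at least $1/(3\sqrt2)>1/5$. The proof for $s_j$ is the same, because $\operatorname{Re}(1/d_j)>0$. This proves (b).

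For (c), assume that $\omega_n=\omega_{\min}$. In (6), take $\alpha=\sqrt{\omega_{-n}}/\|\sqrt{\omega_{-n}}\|$ and $\gamma=\rho\sqrt{\omega_n}$ with $\rho>0$. Along the path, the right-hand side of (7) equals
$$\omega_n\big((\tau-i)\sqrt\mu-\rho\big)\big((\tau+i)\sqrt\mu-\rho\big).$$
This has a simple zero at $\mu=\rho^2/(\tau-i)^2$, so the path cannot be continued to that point. By varying $\rho$, the singularity can be placed anywhere on the open ray $\arg\mu=\theta$.

For $\kappa=0$, normalize so that $\sum_j\omega_j=1$, which makes $\cos\theta=1-2\omega_n$. Consider the linear program
$$\min\{\rho x_1:\ x_1=\dots=x_{n-1},\ x_1+x_n=1,\ x\ge0\}.$$
It is strictly feasible, and so is its dual because the feasible region is bounded. Its omega central path satisfies
$$\rho=\frac{\mu(1-\omega_n)}{x_1}-\frac{\mu\omega_n}{1-x_1},$$
and therefore
$$(2\rho x_1-\rho-\mu)^2=(\mu-\rho e^{i\theta})(\mu-\rho e^{-i\theta}).$$
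Again the singularity can be placed anywhere on the ray.

Thus $\theta$ cannot be increased. If (8) held with some $r'>r$, the Taylor series at $\mu=1$ would converge on $|\mu-1|<r'$. That disc meets the open ray, so a suitable choice of $\rho$ gives a contradiction. $\square$

For a linear program with weights that sum to one, the sector is $|\arg\mu|<2\arcsin\sqrt{\omega_{\min}}$, and $r=2\sqrt{\omega_{\min}(1-\omega_{\min})}$. So the worst-case growth rate of the derivatives depends on the weights only through the smallest one. Theorem 2 concerns $\mu>0$, and it does not bound the limiting derivatives studied in [5].

## 4. The complexity of following the omega central path

Every strictly feasible point lies on the omega central path with $\omega=xs$, at $\mu=1$. Since Theorem 2 covers all weights, an algorithm can follow the path through its current point and never recenter. The method below is the power series method of Monteiro et al. [10], with a slowly increasing order and a step rule that does not require $\kappa$. Arithmetic is assumed to be exact.

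Start from a strictly feasible point $(x^1,s^1)$. Iteration $t=1,2,\dots$ has two steps.

**Step 1.** Set $\omega^t=x^ts^t$ and $k_t=\lceil\log_2(240t^2)\rceil$. For $k=1,\dots,k_t$, find $(u^{(k)},w^{(k)})\in\mathcal L$ such that
$$s^tu^{(1)}+x^tw^{(1)}=-\omega^t,\qquad s^tu^{(k)}+x^tw^{(k)}=-\sum_{p=1}^{k-1}u^{(p)}w^{(k-p)}\quad(k\ge2). \tag{10}$$

**Step 2.** For $\eta=1/2,1/4,1/8,\dots$, form
$$(\hat x,\hat s)=(x^t,s^t)+\sum_{k=1}^{k_t}\eta^k\,(u^{(k)},w^{(k)}).$$
Let $\eta_t$ be the first value for which
$$(\hat x,\hat s)>0\qquad\text{and}\qquad\Big|\frac{\hat x_j\hat s_j}{(1-\eta)\,\omega_j^t}-1\Big|\le\frac1{4t^2}\quad\text{for all }j, \tag{11}$$
and take the corresponding pair as $(x^{t+1},s^{t+1})$.

The systems in (10) share one matrix, which is nonsingular by Lemma 1(c). All iterates lie in $\mathcal A$.

**Lemma 6.** *Every $\eta$ with $0<\eta\le1/(2\tau(\omega^t))$ satisfies* (11).

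**Proof.** Compare coefficients in the identity
$$x(1-\eta,\omega^t)\,s(1-\eta,\omega^t)=(1-\eta)\,\omega^t.$$
This shows that (10) defines the Taylor coefficients of the path in $\eta$. Apply Theorem 2(b) with $\tau=\tau(\omega^t)$ and $\mu=1$. Since $\eta\le r/2$,
$$|\hat x_j-x_j(1-\eta,\omega^t)|\le4x_j^t\sum_{k>k_t}2^{-k}\le20\cdot2^{-k_t}\,x_j(1-\eta,\omega^t)\le\frac{x_j(1-\eta,\omega^t)}{12t^2}.$$
The same estimate holds for $\hat s_j$. So both are positive, and the relative error in their product is at most $3/(12t^2)$. $\square$

**Theorem 3.** *Let $(x^1,s^1)$ be a strictly feasible point of a $P_*(\kappa)$ problem, let $0<\varepsilon\le1/2$, and put*
$$\tau=\tau(x^1s^1)\le\sqrt{(1+4\kappa)\,\frac{(x^1)^Ts^1}{\min_jx_j^1s_j^1}}\,.$$
*The method reaches a strictly feasible point with $x^Ts\le\varepsilon\,(x^1)^Ts^1$ within*
$$\big\lceil 8\tau\ln(2/\varepsilon)\big\rceil$$
*iterations. Iteration $t$ uses one matrix factorization, $k_t=O(\log(t+1))$ solves with that factorization, and at most $\log_2(8\tau)$ trial values of $\eta$.*

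*In particular, if $\min_jx_j^1s_j^1\ge\beta\,(x^1)^Ts^1/n$ for a fixed $\beta>0$, then the number of iterations is*
$$O\big(\sqrt{(1+\kappa)\,n}\ \log(1/\varepsilon)\big).$$

**Proof.** The bound on $\tau$ comes from Lemma 5, and Lemma 6 shows that Step 2 always ends. Let $c_t=\prod_{p<t}(1-\eta_p)$. Since $\sum_{p\ge1}1/(4p^2)<1/2$, condition (11) gives
$$\tfrac12c_t\,\omega^1\le\omega^t\le2c_t\,\omega^1. \tag{12}$$
By Lemma 5, $\tau(\omega^t)\le2\tau$ for every $t$. By Lemma 6, every trial value $\eta\le1/(4\tau)$ is accepted. Hence $\eta_t>1/(8\tau)$, which also bounds the number of trials.

After $N$ iterations, (12) yields
$$(x^{N+1})^Ts^{N+1}\le2e^{-N/(8\tau)}\,(x^1)^Ts^1 ,$$
and the result follows. $\square$

If every linear solve is counted separately, the bound of $N$ iterations becomes $O(N\log N)$ solves. Theorem 2(c) shows that the guaranteed step length is within a constant factor of the worst-case radius of convergence. We do not claim a matching lower bound on the number of iterations.

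The quantity $\tau(\omega)$ can be much smaller than $\tau_\kappa(\omega)$. For example, a turn-based stochastic game with discount factor $\lambda\in(0,1)$ and two actions per state leads to
$$\mathcal L=\{(J(I-\lambda P)z,\ J(I-\lambda P')z):\ z\in\mathbb R^n\},$$
where $P$ and $P'$ are stochastic matrices and $J$ is a diagonal sign matrix [4]. Every product satisfies
$$u_jw_j\ge-\tfrac14(u_j-w_j)^2\ge-\lambda^2\|z\|_\infty^2,$$
while $u_jw_j\ge(1-\lambda)^2\|z\|_\infty^2$ at an index where $|z_j|$ is largest. So (1) holds for some $\kappa$, and with $\omega_{\max}$ the largest weight,
$$\tau(\omega)\le\frac1{1-\lambda}\sqrt{\frac{\omega_{\max}}{\omega_{\min}}}\,.$$
From a strictly feasible point at which this ratio of weights is bounded, Theorem 3 gives $O(\log(1/\varepsilon)/(1-\lambda))$ iterations, independently of $n$. By comparison, the worst-case value of $\kappa$ for these games has order $n/(1-\lambda)^2$ [4].

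## References

[1] S. Basu, A. Mohammad-Nezhad, On the complexity of analyticity in semi-definite optimization, arXiv:2301.06257, 2023.

[2] J.A. De Loera, B. Sturmfels, C. Vinzant, The central curve in linear programming, Found. Comput. Math. 12 (2012) 509–540.

[3] O. Güler, Limiting behavior of weighted central paths in linear programming, Math. Programming 65 (1994) 347–363.

[4] T.D. Hansen, R. Ibsen-Jensen, The complexity of interior point methods for solving discounted turn-based stochastic games, in: CiE 2013, Lecture Notes in Computer Science, Vol. 7921, Springer, Berlin, 2013, pp. 252–262.

[5] A.G. Holder, R.J. Caron, Uniform bounds on the limiting and marginal derivatives of the analytic center solution over a set of normalized weights, Oper. Res. Lett. 26 (2000) 49–54.

[6] B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Ann. Oper. Res. 62 (1996) 197–231.

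[7] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science, Vol. 538, Springer, Berlin, 1991.

[8] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[9] A. Mohammad-Nezhad, P. Sampourmahani, T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080, 2026.

[10] R.D.C. Monteiro, I. Adler, M.G.C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, Math. Oper. Res. 15 (1990) 191–214.

[11] F.A. Potra, J. Stoer, On a class of superlinearly convergent polynomial time interior point methods for sufficient LCP, SIAM J. Optim. 20 (2009) 1333–1363.

[12] W. Rudin, Function Theory in the Unit Ball of $\mathbb C^n$, Springer, New York, 1980.

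[13] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[14] J. Stoer, M. Wechs, Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity, Math. Programming 83 (1998) 407–423.

[15] J. Stoer, M. Wechs, S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, Math. Oper. Res. 23 (1998) 832–862.

[16] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[17] A. Varchenko, Critical points of the product of powers of linear functions and families of bases of singular vectors, Compositio Math. 97 (1995) 385–401.
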